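\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{{\dot H_{1/2}}}
\newcommand{\Ha}{\mathfrak{H}}
\newcommand{\SINE}{\mathscr{S}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Multiplicative functionals of the sine-process]{A short proof of the formula for multiplicative functionals of the sine-process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bufetov's formula for the expectation of a regularized multiplicative functional under the sine-process, for functions of Sobolev regularity $1/2$ with bounded Hilbert transform, is derived from one block-matrix identity and Liouville's formula. Once the product of Hankel operators in the formula is expressed through a Hilbert--Schmidt kernel, the boundedness assumption can be dropped.\\[2pt]
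MSC: 60B20, 47B35\\
Keywords: sine-process, multiplicative functional, Hankel operator, Borodin--Okounkov--Geronimo--Case formula
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main result}

The sine kernel projects onto an interval of frequencies, and the complement of this interval consists of two half-lines. Bufetov \cite{Bufetov} expressed the exponential moments of additive functionals of the sine-process as a Gaussian factor times a Fredholm determinant of two Hankel operators. We obtain his formula directly, by treating the two half-lines together: the Hankel operators are the corners of a $3\times3$ block matrix, and the Gaussian factor comes from the trace of a commutator.

Let $\E$ denote expectation under the sine-process, the determinantal process with kernel
\[
\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}.
\]
A bounded function and the operator of multiplication by it on $L_2(\R)$ are denoted by the same letter. For $f\in C_c^\infty(\R)$ and a configuration $X$, put $\overline S_f(X)=\sum_{x\in X}f(x)-\int f$. By the definition of the process,
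\begin{equation}\label{eq:def}
\E\exp(\overline S_f)=e^{-\int f}\det\bigl(1+(e^f-1)\SINE\bigr).
\end{equation}

Write $\widehat f(s)=\int e^{-isx}f(x)\,dx$ and $\widetilde f(x)=f(-x)$. The space $\dH(\R)$ is the completion of $C_c^\infty(\R)$ in the norm
\[
\|f\|_{\dH}^2=\int_\R|s|\,|\widehat f(s)|^2\,ds=\iint_{\R^2}\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,dy;
\]
its elements are functions modulo additive constants. Since
\[
\E|\overline S_f|^2=\frac12\iint_{\R^2}|f(x)-f(y)|^2\SINE(x,y)^2\,dx\,dy\le\|f\|_{\dH}^2,
\]
the map $f\mapsto\overline S_f$ extends to a continuous linear map from $\dH(\R)$ to square-integrable random variables.

For $f\in\dH(\R)$ define $f_\pm$ by $\widehat{f_\pm}=\widehat f\chi_{\{\pm s>0\}}$, and set
\[
h=e^{f_--f_+},\qquad \sigma(f)=\frac1{4\pi^2}\int_0^\infty s\widehat f(s)\widehat f(-s)\,ds.
\]
The map $f\mapsto f_--f_+$ is an isometry of $\dH(\R)$ taking real functions to purely imaginary ones. For bounded $r\in\dH(\R)$, let $\Ha(r)$ be the Hilbert--Schmidt operator on $L_2(0,\infty)$ with kernel $\widehat r(s+t)/2\pi$. If $\operatorname{Re}(f_--f_+)$ is bounded, then $h$ and $h^{-1}$ are bounded and lie in $\dH(\R)$, because the exponential is Lipschitz on vertical strips. The function $h$ is defined up to a constant factor, which cancels in what follows.

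\begin{theorem}\label{thm:main}
Let $f\in\dH(\R)$, and assume that $\operatorname{Re}(f_--f_+)\in L_\infty(\R)$. Then $\exp(\overline S_f)$ is integrable, and
\begin{equation}\label{eq:main}
\E\exp(\overline S_f)=e^{\sigma(f)}\det\Bigl(1-\chi_{(1,\infty)}\Ha\bigl(h(\tfrac{\cdot}{2\pi})\bigr)\Ha\bigl(\widetilde{h^{-1}}(\tfrac{\cdot}{2\pi})\bigr)\chi_{(1,\infty)}\Bigr).
\end{equation}
\end{theorem}

The assumption holds if $f_--f_+$ is bounded, and also if $f$ is real. These two cases are Theorem~1 and Corollary~1 of \cite{Bufetov}.

\begin{remark*}
In terms of the bilinear form $\langle f_1,f_2\rangle=\int|s|\widehat{f_1}(s)\widehat{f_2}(-s)\,ds$, we have $\sigma(f)=\langle f_+,f_-\rangle/4\pi^2$, as in Lemma~1 of \cite{Bufetov}. The reflection sign over $f_-$ in Theorem~1 of that paper is a misprint: it would make the pairing vanish identically.
\end{remark*}

Theorem~\ref{thm:main} is proved for smooth functions in Section~\ref{sec:smooth} and in general in Section~\ref{sec:general}. Section~\ref{sec:unbounded} is a complement, not needed for the proof. It shows that the formula holds for every complex $f\in\dH(\R)$ if the product of Hankel operators is written in the form \eqref{eq:KD} below.

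\subsection{Historical remarks}

The Toeplitz analogue of \eqref{eq:main} is due to Geronimo and Case \cite{GC} and to Borodin and Okounkov \cite{BO}. Short operator proofs of it were given by Basor and Widom \cite{BW} and by B\"ottcher \cite{Boettcher}. The proof in \cite{Bufetov} takes the Toeplitz formula as known and passes to the scaling limit on both sides.

The closest earlier argument is that of Basor and Chen \cite{BC}, who carried the method of \cite{BW} over to Wiener--Hopf operators under stronger assumptions on the symbol. They invert a Wiener--Hopf operator on a half-line, pass to a complementary minor, and quote two further evaluations: the determinants of the truncated triangular factors, and the constant in the continuous strong Szeg\H{o} theorem. Gorbunov \cite{Gorbunov} extends this method to the confluent hypergeometric kernel, for $f$ in the Sobolev space $H_2$.

From these papers we take the triangularity of multiplication by $e^{f_\pm}$. One multiplication of operators (Lemma~\ref{lem:block}) then replaces the inversion and the complementary minor, and one differentiation (Lemma~\ref{lem:det}) replaces both quoted evaluations. The truncated triangular factors, which need not be trace-class perturbations of the identity, never occur. The differentiation follows the usual proof of the Helton--Howe--Pincus formula; see \cite{HH,Ehrhardt} and \cite[Section~3]{KR}.

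In \cite{Bufetov} general $f$ are treated by approximation in the norm $\|\cdot\|_{L_\infty}+\|\cdot\|_{\dH}$, which reaches only continuous functions. To cover the whole class we approximate only real functions, for which a Lipschitz estimate in $\dH(\R)$ is immediate, and then continue analytically. The estimate concerns the difference between a projection and its conjugate by $h$, an operator familiar from Baik, Deift and Rains \cite{BDR} and from \cite{Boettcher}.

\section{Beginning of the proof of Theorem~\ref{thm:main}: smooth functions}\label{sec:smooth}

We use the following standard facts \cite{GK,Simon,Brislawn}. An operator with a Schwartz kernel is of trace class. The trace of a trace-class operator with a continuous kernel is the integral of the kernel over the diagonal. The determinant $\det(1+K)$ is multiplicative, invariant under similarity, and holomorphic in $K$ with respect to the trace norm. Finally, \emph{Liouville's formula} $(\log\det M)'=\tr M^{-1}M'$ holds if $M(t)$ is invertible and $M(t)-1$ is continuously differentiable in the trace norm.

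Let $P_-$ and $P_+$ be the projections in $L_2(\R)$ onto the frequencies $(-\infty,-\pi)$ and $(\pi,\infty)$, so that $P_-+\SINE+P_+=1$. Block matrices refer to this decomposition, in this order. In the principal value sense,
\begin{equation}\label{eq:P}
P_\pm(x,y)=\frac12\delta(x-y)\mp\frac{e^{\pm i\pi(x-y)}}{2\pi i(x-y)}.
\end{equation}
For $f$ as in Theorem~\ref{thm:main}, put
\[
K_f=P_+hP_-h^{-1}P_+.
\]
In the Fourier representation $P_+hP_-$ has kernel $\widehat h(\xi-\eta)/2\pi$, where $\xi>\pi$, $\eta<-\pi$. The substitution $\xi=2\pi s-\pi$, $\eta=-2\pi t-\pi$ turns it into $\chi_{(1,\infty)}\Ha(h(\cdot/2\pi))$, and turns $P_-h^{-1}P_+$ into $\Ha(\widetilde{h^{-1}}(\cdot/2\pi))\chi_{(1,\infty)}$. Thus \eqref{eq:main} reads
\begin{equation}\label{eq:goal}
\E\exp(\overline S_f)=e^{\sigma(f)}\det(1-K_f).
\end{equation}

\begin{proposition}\label{prop:smooth}
Formula \eqref{eq:goal} holds for $f\in C_c^\infty(\R)$.
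\end{proposition}

Fix $f\in C_c^\infty(\R)$. As $\widehat f$ is integrable, $f_\pm$ are bounded and continuous. Set
\[
T=1+(e^f-1)\SINE,\qquad A=f_-P_-+f_+P_+,\qquad B=P_-f_++P_+f_-.
\]
Multiplication by $f_+$ raises frequencies and multiplication by $f_-$ lowers them. Hence
\begin{equation}\label{eq:tri}
f_\pm P_\pm=P_\pm f_\pm P_\pm,\qquad P_\pm f_\mp=P_\pm f_\mp P_\pm.
\end{equation}

\begin{lemma}\label{lem:block}
We have
\begin{equation}\label{eq:block}
e^Be^{-f}\,T\,e^A=
\begin{pmatrix}
1&0&P_-h^{-1}P_+\\
\ast&1&\ast\\
P_+hP_-&0&1
\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, the operators $A$ and $B$ are block diagonal, and
\[
e^A=e^{f_-}P_-+\SINE+e^{f_+}P_+,\qquad e^B=P_-e^{f_+}+\SINE+P_+e^{f_-}.
\]
Since $T=P_-+e^f\SINE+P_+$, the left-hand side of \eqref{eq:block} equals
\[
\bigl(P_-e^{f_+}+\SINE+P_+e^{f_-}\bigr)\bigl(e^{-f_+}P_-+\SINE+e^{-f_-}P_+\bigr).
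\]
The nine products are the nine blocks, and $P_\pm e^{f_\mp}\SINE=0$ by \eqref{eq:tri}.
\end{proof}

Before taking determinants, observe that \emph{for $\varphi\in C_c^\infty(\R)$ the seven blocks of $\varphi$ other than $P_-\varphi P_-$ and $P_+\varphi P_+$ are of trace class}. Indeed, in the Fourier representation such a block has kernel $\chi_I(\xi)\widehat\varphi(\xi-\eta)\chi_J(\eta)/2\pi$, with intervals $I,J$ such that $|\xi|+|\eta|\le C(1+|\xi-\eta|)$ on $I\times J$. Replacing $\chi_I,\chi_J$ by smooth cutoffs equal to $1$ on $I,J$ gives a Schwartz kernel, of which the block is a restriction. In particular, $T-1$ and the commutators $[f,P_\pm]$ are of trace class.

\begin{lemma}\label{lem:det}
The operator $e^Be^{-f}e^A-1$ is of trace class, and
\[
\det(e^Be^{-f}e^A)=e^{-\int f-\sigma(f)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, $A+B=P_-fP_-+P_+fP_+$. So $f-A-B$ is the sum of the seven trace-class blocks of $f$, and
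\[
\tr(f-A-B)=\tr\SINE f\SINE=\int f.
\]
The operator $[f,B]=[f,P_-]f_++[f,P_+]f_-$ is also of trace class. By \eqref{eq:P} its kernel is continuous and equals $f'(f_+-f_-)/2\pi i$ on the diagonal. Parseval's identity gives
\[
\tr[f,B]=\frac1{2\pi i}\int f'(f_+-f_-)=-\frac1{4\pi^2}\int_\R|s|\widehat f(s)\widehat f(-s)\,ds=-2\sigma(f).
\]
Now put $M(t)=e^{tB}e^{-tf}e^{tA}$. Then $M^{-1}M'=e^{-tA}L(t)e^{tA}$, where
\[
L(t)=e^{tf}Be^{-tf}-f+A=(A+B-f)+\int_0^te^{\tau f}[f,B]e^{-\tau f}\,d\tau.
\]
Thus $L(t)$, and with it $M'(t)$, is of trace class and continuous in the trace norm. As $M(0)=1$, Liouville's formula applies and yields
\[
(\log\det M(t))'=\tr L(t)=-\int f-2t\sigma(f).
\]
Integrate over $0\le t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The left-hand side of \eqref{eq:block} is the product of $e^Be^{-f}e^A$ and $e^{-A}Te^A$. It is therefore a trace-class perturbation of the identity, with determinant $e^{-\int f-\sigma(f)}\det T$. On the right-hand side, the middle column is that of the identity, so the middle row and column may be deleted. The remaining $2\times2$ block matrix has determinant $\det(1-K_f)$. Comparison with \eqref{eq:def} gives \eqref{eq:goal}.
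\end{proof}

\section{Conclusion of the proof of Theorem~\ref{thm:main}}\label{sec:general}

For $f\in\dH(\R)$ write $g=f_--f_+$ and consider the kernel
\begin{equation}\label{eq:D}
D_f(x,y)=\frac{e^{-i\pi(x-y)}}{2\pi i}\cdot\frac{e^{g(x)-g(y)}-1}{x-y}.
\end{equation}
If $\operatorname{Re}g$ is bounded, this kernel is square-integrable, and by \eqref{eq:P} it represents the operator $hP_-h^{-1}-P_-$. Since $hP_-h^{-1}$ is idempotent and $P_+P_-=P_-P_+=0$, we have
\begin{equation}\label{eq:KD}
K_f=P_+D_f^2P_+.
\end{equation}
Consequently, $\det(1-K_f)$ is a holomorphic function of $D_f$ with respect to the Hilbert--Schmidt norm $\|\cdot\|_{\HS}$.

\subsection{Real functions}

For real $f$ the function $g$ is purely imaginary. The inequality $|e^{ia}-e^{ib}|\le|a-b|$, $a,b\in\R$, therefore gives
\[
\|D_{f_1}-D_{f_2}\|_{\HS}\le\frac1{2\pi}\|f_1-f_2\|_{\dH}
\]
for real $f_1,f_2$. So the right-hand side of \eqref{eq:goal} is continuous on the real functions in $\dH(\R)$. Moreover, $|h|=1$, so $K_f=(P_+hP_-)(P_+hP_-)^*$ is a positive contraction and $0\le\det(1-K_f)\le1$.

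Given a real $f\in\dH(\R)$, choose real $f_n\in C_c^\infty(\R)$ converging to it. Then $\overline S_{f_n}\to\overline S_f$ in probability, and by Proposition~\ref{prop:smooth},
\[
\sup_n\E\exp(2\overline S_{f_n})\le\sup_ne^{4\sigma(f_n)}<\infty.
\]
The variables $\exp(\overline S_{f_n})$ are thus uniformly integrable, and \eqref{eq:goal} passes to the limit. This proves the theorem for real $f$.

\subsection{Complex functions}\label{sec:complex}

Let $f=u+iv$ with $u,v$ real, and put $w=v_--v_+$. Then $iw=\operatorname{Re}(f_--f_+)$, so $w$ is bounded. Hence $u+zv$ satisfies the assumption of the theorem for every $z\in\mathbb C$. We claim that both sides of \eqref{eq:goal}, evaluated at $u+zv$, are entire functions of $z$.

For the left-hand side this follows from the bound
\[
|\exp(\overline S_u+z\overline S_v)|\le\exp(\overline S_{u+Rv})+\exp(\overline S_{u-Rv}),\qquad|z|\le R,
\]
in which the majorant is integrable by the real case. On the right-hand side, $\sigma(u+zv)$ is a polynomial in $z$. Expanding the exponential in \eqref{eq:D}, we find
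\begin{equation}\label{eq:series}
D_{u+zv}=D_u+\sum_{k\ge1}z^kD^{(k)},\qquad|D^{(k)}(x,y)|=\frac{|w(x)-w(y)|^k}{2\pi\,k!\,|x-y|}.
\end{equation}
As $\|D^{(k)}\|_{\HS}\le(2\|w\|_{L_\infty})^{k-1}\|w\|_{\dH}/k!$, the series converges in the Hilbert--Schmidt norm for all $z$, and the claim follows from \eqref{eq:KD}.

The two entire functions agree for real $z$, and hence for $z=i$. Theorem~\ref{thm:main} is proved.\qed

\section{Functions with unbounded Hilbert transform}\label{sec:unbounded}

It is asked in \cite{Bufetov} whether boundedness of the Hilbert transform is necessary for the Toeplitz formula. On the line, the assumption can be removed if the product of Hankel operators is understood as in \eqref{eq:KD}.

\begin{theorem}\label{thm:all}
For every complex-valued $f\in\dH(\R)$ the kernel \eqref{eq:D} is square-integrable, $\exp(\overline S_f)$ is integrable, and
\[
\E\exp(\overline S_f)=e^{\sigma(f)}\det(1-P_+D_f^2P_+).
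\]
\end{theorem}

\begin{proof}
In Section~\ref{sec:complex}, boundedness of $w$ served only to define $K_{u+zv}$, which we now do by \eqref{eq:KD}, and to sum the series \eqref{eq:series}. It therefore suffices to prove, for any $w\in\dH(\R)$ and $k\ge2$, that
\begin{equation}\label{eq:Dk}
\|D^{(k)}\|_{\HS}\le\bigl(4\sqrt k\,\|w\|_{\dH}\bigr)^k/k!.
\end{equation}
We use an inequality of a type due to Ozawa \cite{Ozawa}: for $\varphi\in L_2(\R)\cap\dH(\R)$ and $p>2$,
\begin{equation}\label{eq:Ozawa}
\|\varphi\|_{L_p}^p\le(2p)^{p/2}\,\|\widehat\varphi\|_{L_2}^2\,\|\varphi\|_{\dH}^{p-2}.
\end{equation}
To check it, multiply $\varphi$ by a constant and dilate so that $\|\widehat\varphi\|_{L_2}=\|\varphi\|_{\dH}=1$. Then $\int(1+|s|)|\widehat\varphi(s)|^2\,ds=2$, and the Hausdorff--Young and H\"older inequalities give
\[
\|\varphi\|_{L_p}\le\|\widehat\varphi\|_{L_{p/(p-1)}}\le\sqrt2\Bigl(\int_\R(1+|s|)^{-\frac p{p-2}}\,ds\Bigr)^{\frac12-\frac1p}=\sqrt2\,(p-2)^{\frac12-\frac1p}\le\sqrt{2p}.
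\]
Apply \eqref{eq:Ozawa} with $p=2k$ to $\varphi_t=w(\cdot+t)-w$, and integrate against $dt/t^2$. Since $\|\varphi_t\|_{\dH}\le2\|w\|_{\dH}$ and $\int\|\widehat{\varphi_t}\|_{L_2}^2\,t^{-2}\,dt=2\pi\|w\|_{\dH}^2$, we obtain
\[
\iint_{\R^2}\frac{|w(x)-w(y)|^{2k}}{(x-y)^2}\,dx\,dy\le\frac\pi2\bigl(16k\|w\|_{\dH}^2\bigr)^k,
\]
which implies \eqref{eq:Dk}.
\end{proof}

\end{document}
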